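# The Minimax Price of the Inherent Greedy Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct policy iteration (DPI) turns an inherent greedy error $d$ into a performance loss of at most $Cd\tau^2$, where $C$ is a concentrability coefficient and $\tau=1/(1-\gamma)$. We ask whether any learner can do better. The learner may make any number of simulator calls independent of the number of states, and may return any history-dependent policy that runs without the simulator. We assume uniform concentrability from both the testing and the sampling distribution, with $C\ge4$, $\gamma\ge3/4$ and $d$ small.

We show that $Cd\tau^2$ is optimal, including its leading constant as $\gamma\to1$, already with two actions. If the error bound also holds for policies that cycle through $m\le\tau$ members of the policy space, the known non-stationary bound is optimal within a factor $\gamma^{m+1}$. If it holds instead for mixtures of $m$ members, the optimal loss is, up to universal constants,
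$$Cd\tau+Cd\tau^2\min\Big\{1,\sqrt{\tau/(mCd)}\Big\}.$$
The last two lower bounds use large finite action sets, and the upper bound for mixtures is attained by exhaustive search.

**Keywords:** reinforcement learning, classification-based policy iteration, approximation error, minimax lower bounds.

## 1. Introduction

Classification-based policy iteration (Lagoudakis and Parr, 2003; Fern et al., 2004) stores no value function. It estimates action values by rollouts and fits the next policy within a space $\Pi$. Lazaric, Ghavamzadeh and Munos (2016) analyzed one such method, DPI, and identified the error that remains when data are plentiful. It is governed by the *inherent greedy error* $d$, which measures how well members of $\Pi$ can imitate the greedy policies of other members. Their Theorem 7 bounds the resulting loss by $Cd\tau^2$. They also observed that one factor $\tau$ disappears if DPI reaches a fixed point.

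Later work suggests that this factor is a weakness of the algorithm. Cycling through the last $m$ policies replaces $\tau^2$ by $\tau/(1-\gamma^m)$ (Scherrer and Lesner, 2012; Scherrer, 2014). An infinite-horizon version of policy search by dynamic programming (Bagnell et al., 2003) achieves $\tau$ (Scherrer, 2014). With approximate action values, even a stationary policy can achieve $\tau$ (Weisz et al., 2022). However, these guarantees concern different errors. Non-stationary methods need $\Pi$ to imitate the greedy policies of non-stationary policies, and conservative policy iteration (Kakade and Langford, 2002) needs the same for mixtures. Scherrer (2014) pointed out this difficulty in comparing the schemes and proposed it for further study.

The tightness results we know of concern particular algorithms. They cover approximate policy iteration (Bertsekas and Tsitsiklis, 1996; Russo, 2023) and its non-stationary variants (Lesner and Scherrer, 2015). Krishnamurthy et al. (2025) and Li (2026) prove information-theoretic lower bounds for policy learning, but these concern the number of samples needed when either coverage or greedy closure is absent. Here both are present, and we bound the loss that no learner can remove.

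Under the conditions of Section 2, and for small $d$, we prove three results. **1)** DPI is asymptotically minimax optimal under its own hypothesis, even among learners with non-stationary outputs. **2)** The gain from cycling through $m\le\tau$ policies is essentially all that the corresponding stronger hypothesis allows. **3)** When the number of actions is unrestricted, mixtures behave very differently from cycles. A hypothesis on mixtures of up to $\tau/(Cd)$ members gains at most a constant factor. The full factor $\tau$ requires order $\tau^3/(Cd)$ members, against order $\tau$ for cycles.

Section 2 defines the minimax problem, and Section 3 gives the reduction behind all the lower bounds. Section 4 treats stationary and periodic policies, and Section 5 treats mixtures. Section 6 lists open questions.

## 2. Preliminaries

We consider MDPs with finite state space $\mathcal X$, finite action set $\mathcal A$, rewards $r(x,a)\in[0,1]$, transition kernel $p$ and discount factor $\gamma$. We write $P^\pi$ and $\mathcal T^\pi$ for the kernel and Bellman operator of a stationary policy, and $\mathcal T$ for the optimal Bellman operator. The expectation of $f$ under $\nu$ is $\nu f$. Throughout, $\gamma\ge3/4$ and $C\ge4$.

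An *instance* consists of an MDP, a set $\Pi$ of deterministic stationary policies called *members*, a testing distribution $\mu$ and a sampling distribution $\rho$. The *loss* of a policy $\sigma$ is $\mu(V^*-V^\sigma)$. An instance is *$C$-covered* if
$$\nu P^{\pi_1}\cdots P^{\pi_t}\le C\rho\qquad\text{for }\nu\in\{\mu,\rho\},\ t\ge0,\tag{1}$$
for all stationary policies $\pi_1,\dots,\pi_t$, whether or not they belong to $\Pi$. This implies Assumption 1 of Lazaric et al. (2016) with $C_{\mu,\rho}\le C$.

An *$m$-periodic policy* plays a list of $m$ members in order, repeatedly. A *mixture* is a distribution on $\Pi$ from which a member is drawn afresh at every step. For either kind of policy, let $Q^\sigma(x,a)=r(x,a)+\gamma\,p(\cdot|x,a)V^\sigma$.

**Definition 1** *Let $\mathcal L_\sigma(\pi)=\rho(\mathcal TV^\sigma-\mathcal T^\pi V^\sigma)$. The error $d_m^{\rm per}$ is the supremum of $\min_{\pi\in\Pi}\mathcal L_\sigma(\pi)$ over $m$-periodic policies $\sigma$. The error $d_m^{\rm mix}$ is the same supremum over mixtures supported on at most $m$ members.*

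For $m=1$, both equal the inherent greedy error $d(\Pi,\mathcal G\Pi)$ of Lazaric et al. (2016). We call $(\mathcal TV^\sigma-\mathcal T^\pi V^\sigma)(x)$ the *regret* of $\pi$ at $x$.

A *learner* knows everything about the instance except $r$ and $p$. It may query any pair $(x,a)$, receiving $r(x,a)$ and a draw from $p(\cdot|x,a)$. Its query budget may be any function of $\gamma,C,d,m,|\mathcal A|$ and $|\Pi|$, but may not depend on $|\mathcal X|$. Its computation is unlimited. It returns a possibly randomized, history-dependent policy, which has no further access to the simulator.

**Definition 2** *The minimax loss $\mathcal E_m^{\rm per}$ is the infimum over learners of the worst expected loss on $C$-covered instances with $d_m^{\rm per}\le d$. The minimax loss $\mathcal E_m^{\rm mix}$ is defined likewise with $d_m^{\rm mix}\le d$.*

We use the following known propagation bound (Scherrer, 2014, Appendix A, Eq. 10; for $m=1$, Lazaric et al., 2016). Let $\sigma_k$ cycle through $\pi_k,\dots,\pi_{k-m+1}$, and suppose that $\mathcal L_{\sigma_k}(\pi_{k+1})\le\epsilon$ for all $k$. Then, on a $C$-covered instance,
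$$\mu(V^*-V^{\sigma_K})\le \frac{C\epsilon\tau}{1-\gamma^m}+\gamma^K\tau .$$
By Hoeffding's inequality and a union bound over $\Pi$, rollouts implement each step with $\epsilon$ arbitrarily close to $d_m^{\rm per}$ and with arbitrarily high probability. The budget needed is independent of $|\mathcal X|$. Hence
$$\mathcal E_m^{\rm per}\le\frac{Cd\tau}{1-\gamma^m},\qquad \mathcal E_m^{\rm mix}\le Cd\tau^2.\tag{2}$$

## 3. Reduction to Blind Policies

An instance is *symmetric* if it has two states $o_0,o_1$, called the *hub*, with $\mu(o_0)=\mu(o_1)$, $\rho(o_0)=\rho(o_1)$ and $\pi(o_0)=\pi(o_1)$ for every member $\pi$. A history-dependent policy is *blind* if it observes both hub states as the same symbol. It still observes all other states and all past rewards.

The next lemma uses the familiar device of hiding a state behind many observations (see, e.g., Krishnamurthy et al., 2025).

**Lemma 3** *Suppose that every blind policy has loss at least $L$ on a symmetric $C$-covered instance. For every learner and every $\delta>0$, there is a $C$-covered instance on which the learner has expected loss at least $L-\delta$. It has the same $|\mathcal A|$, $|\Pi|$, $d_m^{\rm per}$ and $d_m^{\rm mix}$ as the original. If the original satisfies $p(\cdot|x,a)\le C\rho$ for all $(x,a)$, so does the new one.*

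**Proof** See Appendix A. ■

Two of our constructions share a common frame. A *betting instance with bonus $g\in[0,1/2]$* has a hub, a set of states called *rooms*, and an absorbing *sink* with reward $0$. Its actions are two *bets*, $0$ and $1$, and a set of *exits*.

- At $o_\theta$, bet $\theta$ pays $1/2+g$ and leads to a uniformly random hub state. The other bet pays $0$ and leads to the sink.
- At the hub, an exit pays $1/2$ and leads to a random room. The law of that room depends only on the exit and is at most $C\rho$.
- In a room, rewards are at most $1/2$, and the next state is the same room or the sink.
- Each member plays one exit at both hub states.
- The distribution $\mu$ is uniform on the hub. The distribution $\rho$ gives mass $1/(2C)$ to each hub state, $2/C$ to the rooms in total, and $1-3/C$ to the sink.

**Lemma 4** *A betting instance is symmetric and $C$-covered, and every blind policy has loss at least $g\tau$ on it.*

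**Proof** See Appendix A. ■

It remains to make $g$ large while keeping the greedy error small. We arrange that each evaluated policy damages the rooms it visits. A different exit then looks about as good as a winning bet, so a nearly greedy policy never needs to bet.

## 4. Stationary and Periodic Policies

### 4.1 Optimality of DPI

**Theorem 5** *Let $Cd\le1/(2\tau)$. For every learner and every $\delta>0$, there is a $C$-covered instance with two actions, two members, $d(\Pi,\mathcal G\Pi)\le d$ and $p(\cdot|x,a)\le C\rho$ for all $(x,a)$, on which the expected loss is at least*
$$\gamma^2\big(1-\sqrt{1-\gamma}\big)^2\,\frac{Cd}{(1-\gamma)^2}-\delta .$$

**Remark (the constant).** The instance satisfies both concentrability assumptions of Lazaric et al. (2016). As $\gamma\to1$, no learner improves the approximation term of their $L_1$ bound even by a constant factor.

**Remark (non-stationary methods).** Periodic policy iteration is itself a learner. Comparing its guarantee with Theorem 5 shows that $d_m^{\rm per}$ is at least of order $\min\{m,\tau\}\,d$ on these instances. The growth of the error cancels the improvement in the horizon factor.

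**Proof** [Theorem 5] Put
$$\epsilon=Cd,\qquad \eta=\tau^{-1/2}\le\tfrac12,\qquad G=\gamma\tau\epsilon,\qquad g=\gamma(1-\eta)G.$$
We describe rewards in $[-1/2,1/2]$. Adding $1/2$ to all of them changes no loss or regret.

The states are $o_0,o_1,c_0,c_1$, and the actions are $0$ and $1$.

- The state $c_\theta$ is absorbing. Action $\theta$ pays $-\epsilon$ there, and the other action pays $0$.
- At $o_\theta$, action $\theta$ pays $0$ and leads to $c_\theta$. The other action pays $g$ and leads to $o_{1-\theta}$ with probability $1-\eta$, and to $o_\theta$ otherwise.

Let $\Pi$ consist of the two constant policies $\pi_0$ and $\pi_1$. Let $\mu$ be uniform on the hub, and set $\rho(c_\theta)=1/C$ and $\rho(o_\theta)=1/2-1/C$. The instance is symmetric. Every state has $\rho$-mass at least $1/C$, so every distribution is at most $C\rho$.

The values of $\pi_0$ are
$$V(c_0)=-\tau\epsilon,\qquad V(c_1)=0,\qquad V(o_0)=-G,\qquad V(o_1)=0,$$
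where the last follows from $V(o_1)=g-\gamma(1-\eta)G+\gamma\eta V(o_1)$.

Action 1 is greedy at $c_0$. It is greedy at $o_1$, where both actions have value $0$. It is greedy at $o_0$, where its value is $g-\gamma\eta G>-G$. At $c_1$ its regret is $\epsilon$. Thus $\mathcal L_{\pi_0}(\pi_1)=\epsilon/C=d$, and by symmetry $d(\Pi,\mathcal G\Pi)\le d$.

The optimal policy remains in the hub and earns $g\tau$. Now consider a blind policy in the hub. Given the past, each hub state has probability at least $\eta$, so the policy leaves with probability at least $\eta$. Its value is therefore at most $g/\eta$, and its loss is at least
$$g(\tau-1/\eta)=\gamma^2(1-\eta)^2\epsilon\tau^2.$$
Lemma 3 completes the proof. ■

### 4.2 Periodic Policies

**Theorem 6** *Let $Cd\le1/(2\tau)$ and $1\le m\le\tau$. Then*
$$\gamma^{m+1}\,\frac{Cd\tau}{1-\gamma^m}\ \le\ \mathcal E_m^{\rm per}\ \le\ \frac{Cd\tau}{1-\gamma^m}.$$

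**Proof** The upper bound is (2). For the lower bound, put $\epsilon=Cd$ and take a betting instance with
$$g=\frac{\epsilon\gamma^{m+1}}{1-\gamma^m}\le\frac12.$$
There are $2m$ absorbing rooms, each of $\rho$-mass $1/(Cm)$. In a room, bet 1 pays $1/2-m\epsilon\ge0$ and every other action pays $1/2$. For each set $E$ of $m$ rooms, there is an exit leading uniformly into $E$.

The members are the pairs $(j,E)$ with $j\in E$. Such a member takes exit $E$ at the hub, plays bet 1 in room $j$, and plays bet 0 elsewhere.

Let $\sigma$ cycle through $(j_1,E_1),\dots,(j_m,E_m)$. From the hub, it enters room $j_1$ with probability $1/m$, and then loses $m\epsilon$ at times $m,2m,\dots$. Hence
$$V^\sigma(o_\theta)\le\frac\tau2-\frac{\epsilon\gamma^m}{1-\gamma^m}.$$
The winning bet therefore has action value $1/2+g+\gamma V^\sigma(o_\theta)\le\tau/2$, and no other action exceeds $\tau/2$.

Choose $E$ disjoint from $\{j_1,\dots,j_m\}$. This exit has action value exactly $\tau/2$, so it is greedy. Any member $(j,E)$ then has regret $m\epsilon$ in room $j$ and none elsewhere. This gives $d_m^{\rm per}\le m\epsilon/(Cm)=d$, and Lemmas 3 and 4 give $\mathcal E_m^{\rm per}\ge g\tau$. ■

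## 5. Mixtures of Policies

We now state the main result.

**Theorem 7** *Let $0<d\le1/(16C^2\tau)$ and $m\ge1$, and define*
$$\Phi=Cd\tau+Cd\tau^2\min\Big\{1,\sqrt{\frac{\tau}{mCd}}\Big\}.$$
*Then $\Phi/21000\le\mathcal E_m^{\rm mix}\le4\Phi$.*

**Remark (three regimes).** Up to universal constants, the theorem reads as follows.

| Size of the mixtures | Minimax loss |
|---|---|
| $m\le\tau/(Cd)$ | $Cd\tau^2$ |
| $\tau/(Cd)\le m\le\tau^3/(Cd)$ | $\tau^{5/2}\sqrt{Cd/m}$ |
| $m\ge\tau^3/(Cd)$ | $Cd\tau$ |

For any fixed $m$ and small enough $d$, DPI is thus optimal up to a constant, although it makes no use of the hypothesis on mixtures.

**Remark (convergence).** Lazaric et al. (2016) obtain a loss linear in $\tau$ at a fixed point of DPI. Such a point need not exist: in the proof of Theorem 5, exact DPI alternates between the two members. Randomization restores a fixed point, which is how we prove the upper bound. The lower bound shows how large the mixtures covered by the hypothesis must be before this helps.

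**Remark (scope).** The number of actions in the lower bound grows with $m$ and $\tau$. The upper bound holds for every finite action set, but we do not claim a polynomial budget for it.

### 5.1 Lower Bound

Each member will carry a label that determines which rooms it damages, and an exit that partly avoids the damage of certain other labels. We use a tournament to prevent two labels from avoiding each other. Related random constructions show that games can lack approximate equilibria of small support (Althöfer, 1994; Feder et al., 2007).

Put $\epsilon=Cd/3$, so that $\epsilon\le1/(192\tau)$, and let $\beta=\min\{1,\sqrt{\tau/(m\epsilon)}\}$. There are two blocks of rooms, with parameters
$$(m_1,p_1,\kappa_1)=(m,\ \epsilon/\tau,\ 1),\qquad (m_2,p_2,\kappa_2)=(\lceil2\tau\rceil,\ \epsilon,\ 1/\tau).$$
Both satisfy $\tau\kappa_bp_b=\epsilon$. The first block handles labels of small weight in the mixture, and the second handles labels of large weight.

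*Labels.* Fix a tournament on $[N]$, with $N>k:=m_1+m_2$, in which every set of at most $k$ vertices is beaten by some single vertex. It exists for large $N$, because a random tournament fails with probability at most $\binom Nk(1-2^{-k})^{N-k}$ (Erdős, 1963).

*Rooms.* The rooms are the pairs $(b,\omega)$ with $b\in\{1,2\}$ and $\omega\in\{0,1\}^N$. Let $\lambda_b$ be the product Bernoulli$(p_b)$ law on $\{0,1\}^N$, and set $\rho(b,\omega)=\lambda_b(\omega)/C$. Every action pays $1/2$ in a room. Bet 1 leads to the sink with probability $\kappa_b$. In all other cases the state is unchanged.

*Exits.* For $I\subseteq[N]$ with $|I|=m_b$, define
$$f_{b,I}(\omega)=1+q_b-\mathbb I\Big\{\sum_{i\in I}\omega_i>\lfloor m_bp_b\rfloor\Big\},$$
where $q_b$ is the $\lambda_b$-probability of the event in the indicator. This is a density with respect to $\lambda_b$, with values in $[0,2]$. An exit is a pair $(I_1,I_2)$ with $|I_b|=m_b$. It selects $b$ uniformly and then draws $\omega$ from $f_{b,I_b}\lambda_b$. Its law is at most $C\rho$, as required.

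*Members.* A member is a triple $(j,I_1,I_2)$ whose label $j$ beats every element of $I_1\cup I_2$. It takes exit $(I_1,I_2)$ at the hub, plays bet $\omega_j$ in room $(b,\omega)$, and plays bet 0 at the sink. By the choice of tournament, every exit is used by some member.

We take the betting instance with bonus $g=\epsilon+\tau\epsilon\beta/7000\le1/2$.

Fix a mixture $\sigma$ of at most $m$ members, and let $w_j$ be its total weight on label $j$. In room $(b,\omega)$ it plays bet 1 with probability $w\cdot\omega$, so
$$V^\sigma(b,\omega)=F_b(w\cdot\omega),\qquad F_b(y)=\frac{\tau/2}{1+\gamma\tau\kappa_by}.$$
Let $U_b(I)=\mathbb E_{\lambda_b}[f_{b,I}(\omega)F_b(w\cdot\omega)]$. The action value of an exit is
$$Q(I_1,I_2)=\frac12+\frac\gamma2\big(U_1(I_1)+U_2(I_2)\big).$$
Split the support of $w$ into $J_1=\{j:0<w_j\le1/\tau\}$ and $J_2=\{j:w_j>1/\tau\}$. The next lemma says that an exit loses value in proportion to the weight of the labels it fails to avoid.

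**Lemma 8** *For $b\in\{1,2\}$ and $|I|=m_b$,*
$$\max_{|I'|=m_b}U_b(I')-U_b(I)\ \ge\ \frac{\gamma\tau\epsilon\beta}{960}\,w(J_b\setminus I).$$

**Proof** See Appendix A. ■

**Proof** [Theorem 7, lower bound] Let $\bar Q$ be the largest action value of an exit, and let $W$ be the common value of $\sigma$ at the hub states. With the expectation taken over a member $(j,I_1,I_2)\sim\sigma$,
$$\bar Q-W\overset{(a)}{\ge}\frac{\gamma^2\tau\epsilon\beta}{1920}\Big(1-\mathbb E\,w(I_1\cup I_2)\Big)\overset{(b)}{\ge}\frac{\gamma^2\tau\epsilon\beta}{3840}\overset{(c)}{\ge}g-\epsilon.\tag{3}$$

**(a)** We use $W=\mathbb E\,Q(I_1,I_2)$, Lemma 8 and $w(J_1)+w(J_2)=1$.

**(b)** The label $j$ beats all of $I_1\cup I_2$, so $\mathbb E\,w(I_1\cup I_2)\le\sum_{j\text{ beats }i}w_jw_i\le1/2$.

**(c)** We use $\gamma\ge3/4$.

Next, $F_b(y)\ge\tau/2-\tau^2\kappa_by/2$ and $f_{b,I}\le2$ give $U_b(I)\ge\tau/2-\tau\epsilon$. Hence $W\ge\tau/2-\tau\epsilon$. By (3), the winning bet has action value
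$$\frac12+g+\gamma W=W+g+\frac{\tau/2-W}{\tau}\le W+g+\epsilon\le\bar Q+2\epsilon .$$
The losing bet has action value $0$.

Choose a member $\pi$ whose exit attains $\bar Q$, and let $j$ be its label. Its regret at the hub is at most $2\epsilon$. In room $(b,\omega)$ its regret is zero if $\omega_j=0$, and at most $\kappa_b\tau/2$ otherwise. Therefore
$$\mathcal L_\sigma(\pi)\le\frac1C\Big(2\epsilon+\sum_{b=1}^2\frac{p_b\kappa_b\tau}{2}\Big)=\frac{3\epsilon}C=d.$$
Since $\sigma$ was arbitrary, $d_m^{\rm mix}\le d$. Lemmas 3 and 4 give $\mathcal E_m^{\rm mix}\ge g\tau\ge\Phi/21000$. ■

### 5.2 Upper Bound

The hypothesis says nothing about mixtures of more than $m$ members, so we cannot apply it directly at a fixed point in the simplex over $\Pi$. Instead we take a fixed point of the response to $m$ samples, as in the sampling equilibria of Osborne and Rubinstein (2003). At this fixed point, the second moment of the regret satisfies a self-bounding inequality.

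**Proposition 9** *On a $C$-covered instance with $d_m^{\rm mix}\le d$ and $m\ge16C\tau^2$, some mixture $\sigma$, of unrestricted support, satisfies*
$$\mu(V^*-V^\sigma)\le Cd\tau+4\tau^2\sqrt{Cd\tau/m}.$$

**Proof** For each $m$-tuple of members, let $\hat\sigma$ be its uniform mixture, and fix a member $\pi'$ with $\mathcal L_{\hat\sigma}(\pi')\le d$. Given a distribution $\sigma$ on $\Pi$, draw the tuple $\pi_1,\dots,\pi_m$ independently from $\sigma$. The law of $\pi'$ is a polynomial function of $\sigma$. By Brouwer's theorem, we can choose $\sigma$ so that $\pi'\sim\sigma$. Expectations below are over this random tuple.

Write $V=V^\sigma$ and $\hat V=V^{\hat\sigma}$, and let $\bar\pi$ be greedy for $V$. Define
$$\ell_\pi=\mathcal TV-\mathcal T^\pi V,\qquad e=\mathcal T\hat V-\mathcal T^{\pi'}\hat V,\qquad \xi=\gamma(P^{\pi'}-P^{\bar\pi})(\hat V-V).$$
Then $0\le e\le\tau$ and $\rho e\le d$. Pointwise,
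$$0\le\ell_{\pi'}=\mathcal T^{\bar\pi}\hat V-\mathcal T^{\pi'}\hat V+\xi\le e+|\xi|.\tag{4}$$
Since $\pi'\sim\sigma$ and $\mathcal T^\sigma V=V$, we also have $\mathbb E\,\ell_{\pi'}=\mathcal TV-V$.

Let $S=\mathbb E\,\rho(\ell_{\pi'}^2)$. The residual
$$u=\mathcal T^{\hat\sigma}V-V=\mathbb E\,\ell_{\pi'}-\frac1m\sum_{i=1}^m\ell_{\pi_i}$$
is an average of $m$ independent centered terms. Each $\pi_i$ has the same law as $\pi'$, so $\mathbb E\,\rho(u^2)\le S/m$. Moreover,
$$\xi=\sum_{t\ge0}\gamma^{t+1}(P^{\pi'}-P^{\bar\pi})(P^{\hat\sigma})^tu .$$

Let $\nu^*=(1-\gamma)\mu(I-\gamma P^{\pi^*})^{-1}$, and let $\nu\in\{\rho,\nu^*\}$. For every product $K$ of policy kernels, Jensen's inequality and (1) give $\nu((Ku)^2)\le C\rho(u^2)$. This holds for each realization of the tuple, so dependence between $K$ and $u$ is harmless. The triangle inequality in $L_2(\nu)$ now yields
$$\mathbb E\,\nu(\xi^2)\le4C\tau^2S/m.\tag{5}$$

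Square (4) and apply (5) with $\nu=\rho$:
$$S\le2\tau d+8C\tau^2S/m\le2\tau d+S/2.$$
Hence $S\le4\tau d$. Finally,
$$\mu(V^*-V)\overset{(a)}{\le}\tau\,\mathbb E\,\nu^*\ell_{\pi'}\overset{(b)}{\le}\tau\Big(Cd+\sqrt{\mathbb E\,\nu^*(\xi^2)}\Big)\overset{(c)}{\le}Cd\tau+4\tau^2\sqrt{Cd\tau/m}.$$

**(a)** This follows from $V^*-V\le\gamma P^{\pi^*}(V^*-V)+(\mathcal TV-V)$.

**(b)** We use (4), $\nu^*\le C\rho$ and the Cauchy–Schwarz inequality.

**(c)** We use (5) with $\nu=\nu^*$ and $S\le4\tau d$. ■

**Proof** [Theorem 7, upper bound] If $m\le\tau/(Cd)$, the claim follows from (2). Otherwise $m>\tau/(Cd)\ge16C\tau^2$, and Proposition 9 provides a mixture with loss at most $4\Phi$.

Any two mixtures satisfy $\|V^\sigma-V^{\sigma'}\|_\infty\le\tau^2\|\sigma-\sigma'\|_1$. The learner takes a finite net of the simplex over $\Pi$, estimates the value of each point by truncated rollouts from $\mu$, and returns the best one. For any $\delta>0$, this achieves expected loss at most $4\Phi+\delta$ with a budget that depends only on $|\Pi|$, $\gamma$ and $\delta$. ■

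## 6. Conclusions

When only the inherent greedy error and concentrability are controlled, the quadratic horizon factor in the analysis of DPI is unavoidable for learners whose budget does not grow with the state space. Improving it requires a stronger hypothesis on the policy space. Theorems 6 and 7 determine how much two natural hypotheses buy, and show that control over cycles is far more valuable than control over mixtures of the same size.

Two questions remain open.

- *Few actions.* Theorem 5 uses two actions, while Theorem 7 uses many. The minimax loss for mixtures may be smaller when $|\mathcal A|$ is fixed.
- *Polynomial budgets.* We do not know whether the loss in Proposition 9 can be reached under (1) with a budget polynomial in $\tau$, $C$, $|\mathcal A|$, $1/d$ and $\log|\Pi|$.

## Appendix A. Proofs

**Proof** [Lemma 3] Fix $n$ and $z\in\{0,1\}^n$. Replace the hub by the states $(i,s)\in[n]\times\{0,1\}$, where $(i,s)$ has the rewards and transitions of $o_{s\oplus z_i}$. Replace each transition into $o_\theta$ by a transition into $(i,\theta\oplus z_i)$, with $i$ uniform. Spread the hub mass of $\mu$ and $\rho$ uniformly over the new states, and let each member keep its hub action. By symmetry, the new $\mu$, $\rho$ and $\Pi$ do not depend on $z$.

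Optimal values, and the action values of mixtures and periodic policies, depend only on the underlying original state. The greedy errors are therefore unchanged. At each time, given the underlying hub state, the index $i$ is uniform. A policy that depends on $i$ thus acts as a randomized policy of the original instance, so (1) is preserved. The bound $p(\cdot|x,a)\le C\rho$ is preserved because both sides are divided by $n$ on the hub.

Draw $z$ uniformly, and let $B$ be the learner's budget, which does not depend on $n$. Each query involves at most two indices, those of the queried state and of its successor. Condition on the learner's transcript, its output, and the bits at these indices. The other bits remain independent and uniform.

Now run the returned policy. As long as each hub visit has a previously unseen index, the displayed bit $\theta\oplus z_i$ is uniform and independent of $\theta$ and of the past. Until an index recurs, the run can therefore be coupled with a blind policy that invents a uniform pair $(i,s)$ at each hub visit. The probability of meeting an already seen index by time $t$ is at most $(t+1)(2B+t)/n$. The expected loss, averaged over $z$, is thus at least
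$$L-\frac1n\sum_{t\ge0}\gamma^t(t+1)(2B+t).$$
For large $n$ this is at least $L-\delta$, and some $z$ attains the average. ■

**Proof** [Lemma 4] Symmetry is immediate. Starting from $\mu$ or $\rho$, the two hub states always have equal mass, at most $1/2=C\rho(o_\theta)$. The sink has mass at most $1\le C(1-3/C)$.

A trajectory leaves the hub at most once, and every exit law is at most $C\rho$. The mass on the rooms is therefore at most $C\rho$ when starting from $\mu$. When starting from $\rho$, it is at most $\rho+\frac1C\,C\rho=2\rho$. This proves (1).

Always placing the winning bet earns $\tau(1/2+g)$. For a blind policy, the current hub state is uniform given its observations, so a bet has expected reward $(1/2+g)/2\le1/2$. All other rewards are at most $1/2$. Its value is therefore at most $\tau/2$. ■

**Proof** [Lemma 8] We drop the subscript $b$ from $p$, $\kappa$, $F$, $U$ and $f$, and put $k_0=\lfloor m_bp\rfloor$.

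Let $j\in J_b\setminus I$. In both blocks, $\tau\kappa w_j\le1$. There is also an element $i\in I\setminus J_b$ with $w_i\le w_j/2$:

- For $b=1$, the support of $w$ has at most $m=|I|$ elements and includes $j\notin I$. Some $i\in I$ therefore has weight zero.
- For $b=2$, the lightest element of $I$ has weight at most $1/(2\tau)$.

Consider the swap $I'=(I\setminus\{i\})\cup\{j\}$. Put
$$Z=\sum_{l\in I\setminus\{i\}}\omega_l,\qquad Y=\sum_{l\ne i,j}w_l\omega_l .$$
Then $f_{I'}-f_I=\mathbb I\{Z=k_0\}(\omega_i-\omega_j)$. Since $(\omega_i,\omega_j)$ is independent of $(Z,Y)$,
$$U(I')-U(I)=p(1-p)\,\mathbb E\Big[\mathbb I\{Z=k_0\}\big(F(Y+w_i)-F(Y+w_j)\big)\Big].\tag{6}$$
The integrand is nonnegative because $F$ is decreasing. We bound (6) from below in three steps.

First, $k_0$ is a mode of $Z\sim\mathrm{Bin}(m_b-1,p)$. By Chebyshev's inequality, $Z$ lies within $2\sqrt{m_bp}$ of its mean with probability at least $3/4$. That interval contains at most $5\max\{1,\sqrt{m_bp}\}$ integers. Since $m_1p_1=m\epsilon/\tau$ and $m_2p_2\le1$, in both blocks
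$$\mathbb P(Z=k_0)\ge3\beta/20.$$

Second, given $Z=k_0$, every coordinate has mean at most $2p$. Indeed, those in $I\setminus\{i\}$, if there are any, have mean $k_0/(m_b-1)\le2p$, and the others have mean $p$. Thus $\mathbb E[\tau\kappa Y\mid Z=k_0]\le2\epsilon\le1/2$. By Markov's inequality, $\tau\kappa Y\le1$ with conditional probability at least $1/2$.

Third, when $\tau\kappa Y\le1$,
$$F(Y+w_i)-F(Y+w_j)=\frac{(\tau/2)\,\gamma\tau\kappa\,(w_j-w_i)}{\big(1+\gamma\tau\kappa(Y+w_i)\big)\big(1+\gamma\tau\kappa(Y+w_j)\big)}\ge\frac{\gamma\tau^2\kappa w_j}{36}.$$

Substituting into (6), with $1-p\ge1/2$ and $\tau\kappa p=\epsilon$, gives
$$U(I')-U(I)\ge\frac12\cdot\frac{3\beta}{20}\cdot\frac12\cdot\frac{\gamma\tau\epsilon w_j}{36}=\frac{\gamma\tau\epsilon\beta}{960}\,w_j .$$
No swap removes an element of $J_b$. We can therefore insert the elements of $J_b\setminus I$ one at a time and add the gains. ■
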